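# Minimax Regret for Stochastic Shortest Path with Overlapping Episodes and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodes of the stochastic shortest path problem can be very long, yet the standard adversarial protocol runs them one at a time and freezes the costs meanwhile. We ask what can be learned from bandit feedback when episodes overlap. They start at Poisson rate $\rho$, the costs change at every step, and a cost is seen only if a running episode pays it. For known transition and a large expected number of episodes $K$, we show that the minimax expected regret is
$$\tilde\Theta\Big(D\sqrt{(\rho T_\star+SA)K}\Big).$$
Here $D$ is the diameter, $T_\star$ is the expected hitting time of the best policy, and $SA$ is the number of state-action pairs. The lower bound uses $A=O(1)$, as does that of Chen, Luo and Wei (2021). In their protocol the rate is $\sqrt{DT_\star SAK}$, so the hitting time multiplies the size of the problem. Here it enters additively, through the number $\rho T_\star$ of episodes in progress.

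The main difficulty is that an episode's observations change the policy that it is still following, which biases the usual cost estimators. Our algorithm removes this bias exactly. Each episode reports at most once, and afterwards acts as if its own report had never been made.

## 1 Introduction

In the stochastic shortest path (SSP) problem, a learner repeatedly steers an agent to the goal state of a Markov Decision Process (MDP), paying a cost for each action. Rosenberg and Mansour (2021) introduced the version with adversarial costs. For known transition, Chen, Luo and Wei (2021) found its minimax regret to be $\tilde\Theta(\sqrt{DT_\star K})$ with full information and $\tilde\Theta(\sqrt{DT_\star SAK})$ with bandit feedback.

These bounds are most interesting when $T_\star\gg D$, that is, when good episodes are long. This is also when the protocol is least realistic. A network does not hold each packet until the previous one is delivered, and congestion does not stay fixed during a trip. Many episodes run at once, under costs that keep changing.

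Overlap has two opposite effects on a bandit learner. Many running episodes observe many costs at once. However, they are all exposed to the same change of costs, and their positions reflect decisions made long ago. We determine the net effect when episodes start at Poisson rate $\rho$ (see also Table 1).

- Our main result is a polynomial-time algorithm with expected regret $\tilde O(D\sqrt{(\rho T_\star+SA)K})$ under bandit feedback (Theorem 7). Theorem 8 gives a matching lower bound.
- Consequently there is a threshold at $\rho T_\star=SA$. Below it, overlap costs nothing beyond logarithmic factors. Above it, bandit feedback is as good as full information.
- The rate is out of reach for *committed* learners, which fix the policy of an episode when it starts. This is how episodic algorithms operate, including those for delayed feedback. Such learners can suffer regret $\Omega(T_\star\sqrt{\rho DK})$ even with full information (Proposition 3).

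**Table 1.** Regret for large $K$, without logarithmic factors. Lower bounds involving $SA$ use $A=O(1)$. Our algorithms take an upper bound on $T_\star$ as input.

| Protocol | Full information | Bandit feedback |
|---|---|---|
| One episode at a time (Chen, Luo and Wei, 2021) | $\Theta(\sqrt{DT_\star K})$ | $\Theta(\sqrt{DT_\star SAK})$ |
| Overlapping, committed learners | $\Omega(T_\star\sqrt{\rho DK})$ | $\Omega(T_\star\sqrt{\rho DK})$ |
| Overlapping, all learners | $\Theta(D\sqrt{\rho T_\star K})$ | $\Theta(D\sqrt{(\rho T_\star+SA)K})$ |

Our bandit rate can be smaller than the one in the first row. There is no contradiction, since that protocol reveals costs only when an episode ends, whereas ours reveals them as they are paid.

**Techniques.** We first build a stable full-information subroutine that steers the population of running episodes using local tolls. The main work is the passage to bandit feedback, which has three parts.

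1. Each episode sends at most one report, at a random time weighted by its costs. The episodes that have not reported then remain exactly Poisson, so the reports are conditionally unbiased.
2. After reporting, an episode follows the policies that the algorithm would have produced without that report. A Poisson identity then makes actual and planned traffic agree in expectation.
3. The estimates are converted into binary surrogate costs for the subroutine. Their variance is cancelled by occasionally sending a reporter straight to the goal.

We borrow several ingredients. The loop-free reduction, the fallback to the fast policy, and the strategy of cancelling variance with a negative term come from Chen, Luo and Wei (2021). Our weight update has the form of O-REPS (Zimin and Neu, 2013), with a floor in the spirit of Herbster and Warmuth (1998). The tolls are related to backpressure (Tassiulas and Ephremides, 1992) and to the virtual queues of Neely (2024).

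The surrogate costs combine entropy with a log-barrier (as in Bubeck et al., 2018) and use downward-biased importance weights (as in Kocák et al., 2014). Passing observed losses to the optimizer gradually, and reweighting paths toward an older policy, both appear in Li and Tsuchiya (2026), where they handle unknown transitions. The Poisson identity is the one underlying the method of Chen (1975).

**Related work.** Later papers on adversarial SSP treat unknown transitions (Chen and Luo, 2021), policy optimization (Chen, Luo and Rosenberg, 2022), and sparse costs (Johnson et al., 2025). They all run one episode at a time.

Overlap resembles delayed feedback, and the sum in our bound recalls the rate $\sqrt{(A+d)K}$ for $A$-armed bandits with delay $d$ (Cesa-Bianchi et al., 2016). However, the algorithms for MDPs with delays (Lancewicki et al., 2022; Jin et al., 2022) are committed.

Costs that change at every step are standard for a single agent in a uniformly mixing MDP (Even-Dar et al., 2009; Neu et al., 2014). For populations, Golowich et al. (2024) control a different class of linear dynamics with full information, and their regret grows as the power $7/2$ of a mixing time. We know of no earlier bandit bound for the problem studied here.

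## 2 Preliminaries

The learner knows a finite MDP $M=(\mathcal S,s_0,g,\mathcal A,P)$ with initial state $s_0$ and goal $g\notin\mathcal S$. Let $\Gamma$ be its set of state-action pairs, $S=|\mathcal S|$, and $A=|\Gamma|/S$.

An oblivious adversary fixes cost functions $c_1,c_2,\ldots:\Gamma\to[0,1]$, one per *step*. At each step $t\le n$, an independent Poisson$(\rho)$ number of episodes start at $s_0$. We write $K=\rho n$. At every step $t$, the learner chooses an action for each running episode. An episode that plays $(s,a)$ pays $c_t(s,a)$ and moves independently according to $P(\cdot|s,a)$. Play continues until all episodes have reached $g$.

With *bandit feedback*, the learner sees after each step the costs paid in that step. With *full information*, it sees all of $c_t$.

**Proper policies and related concepts.** A stationary policy is proper if it reaches $g$ almost surely from every state, and we assume that one exists. Let $T^\pi(s)$ be its expected hitting time from $s$. The fast policy minimizes all these times, and the diameter $D\ge1$ is its largest one.

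An episode *quits* by switching permanently to the fast policy. Its expected remaining cost is then at most $D$.

**Learning objective.** Let $(s^h,a^h)_{h\le I}$ be a trajectory of $\pi$ from $s_0$, and define
$$L^\pi(c)=\sum_{k=1}^n\mathbb E\sum_{h=1}^{I}c_{k+h-1}(s^h,a^h).$$
Using $\pi$ in every episode has expected cost $\rho L^\pi(c)$. Let $\pi^\star$ minimize this over deterministic proper policies, and set $T_\star=T^{\pi^\star}(s_0)$ and $T_{\max}=\max_sT^{\pi^\star}(s)$. The regret is
$$R=\mathbb E[\text{total cost of all episodes}]-\rho L^{\pi^\star}(c).$$

**Occupancy measure.** Let $q_\pi^h(s,a)$ be the probability that the $h$-th pair played by $\pi$ is $(s,a)$, and let $q_\pi=\sum_hq^h_\pi$. Up to boundary terms that do not grow with $n$, we have $L^\pi(c)=\sum_{t\le n}\langle q_\pi,c_t\rangle$. For $\rho=1$, the benchmark is therefore that of Chen, Luo and Wei (2021). The difference is that the learner's occupancy measure is now an actual population, which cannot be replaced between rounds.

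**Other notations.** For $u\in\mathbb R_{\ge0}^\Gamma$, write $u(s)=\sum_au(s,a)$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm. For $V:\mathcal S\to\mathbb R$, set $V(g)=0$ and $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$.

## 3 A Stable Algorithm for the Full-information Setting

This section builds the subroutine used in Section 4. For that purpose we allow *dead* states, which have no actions and force an episode to quit.

A *plan* is a sequence $\pi_{1:n}$ with $\sum_a\pi_t(a|s)\le1$. An episode at $s$ at step $t$ plays $a$ with probability $\pi_t(a|s)$, and quits with the remaining probability. At step $n+1$ it quits.

Imagine that one episode starts at each step $1,\dots,n$ and follows the plan. Let $m_t(s,a)$ be the expected number that have not quit and play $(s,a)$ at step $t$. Let $Q$ be the expected number that ever quit. Define
$$F(\pi_{1:n};c)=\sum_{t=1}^n\langle m_t,c_t\rangle+DQ.$$
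Following the plan at rate $\rho$ costs at most $\rho F$ in expectation. We write $F(\pi;c)$ for a constant plan.

Online Mirror Descent would choose a target occupancy measure without regard to where the episodes are. We instead keep a weight $w_t(s,a)$ on each pair, and charge a toll $V_t(s)$ when the traffic into a state exceeds its total weight. Tolls raise the weights at that state and lower the weights of actions leading to it. Once a toll reaches $D$, the excess traffic quits.

> **Algorithm 1: Toll Routing**
>
> **Input:** $\eta\le1/(2D)$.
>
> **Initialize:** every entry of $u_0,w_1,w_2$ equals $w_{\min}=1/(|\Gamma|n)$.
>
> **For** $t=1,\dots,n$:
>
> 1. Compute the inflow $x_t(s)=\mathbb I\{s=s_0\}+\sum_{(s',a')}P(s|s',a')\,u_{t-1}(s',a')$.
> 2. Let $V_t(s)$ be $\frac1\eta\ln\frac{x_t(s)}{w_t(s)}$ clipped to $[0,D]$. At dead states let $V_t(s)=D$.
> 3. Set $u_t(s,a)=w_t(s,a)e^{\eta V_t(s)}$, and output $\pi_t(a|s)=u_t(s,a)/\max\{u_t(s),x_t(s)\}$.
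> 4. If $t\ge2$, set $w_{t+1}=\max\{w_{\min},\,u_{t-1}e^{-\eta(c_{t-1}+PV_t)}\}$ entrywise.
> 5. Receive $c_t$.

The weights at even and odd steps form two interleaved sequences. This makes every update explicit, with no projection. Note that $\pi_1$ and $\pi_2$ do not depend on the costs.

**Lemma 1.** *For every cost sequence $c$ with values in $[0,1]$, Algorithm 1 satisfies the following.*

*(a) If a stationary policy $\pi$ plays at most $T$ actions in expectation before reaching $g$ or quitting, then*
$$F(\pi_{1:n};c)\le F(\pi;c)+\frac{2T\ln(5|\Gamma|n^2)+12}{\eta}+4\eta D^2n.$$

*(b) $F(\pi_{1:n};c)\le3Dn+12/\eta$.*

*(c) $|\ln\pi_{t+2}(a|s)-\ln\pi_t(a|s)|\le3\eta D$ for all $t\le n-2$ and $(s,a)\in\Gamma$.*

**Corollary 2.** *If $T\ge T_\star$ and $n\ge4T\ln(5SAn^2)$, then with full information and a suitable $\eta$, Algorithm 1 has regret $O\big(D\sqrt{\rho TK\ln(5SAn^2)}\big)$.*

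The algorithm changes the policy of episodes that are already running, and this is necessary. Call a learner *committed* if the actions of each episode depend only on the information available at its start, its own states and actions, and independent randomness.

**Proposition 3.** *For integers $\tau\ge D\ge1$ and $n\ge6\tau^2$, there is an MDP with $O(\tau)$ state-action pairs, diameter at most $D+2$, and all hitting times at most $3\tau+1$, with the following property. Every committed learner has $R\ge\tau\sqrt{\rho DK}/10$ for some cost sequence, even with full information.*

## 4 Minimax Regret for the Bandit Feedback Setting

The natural estimator of $c_t(s,a)$ divides the total cost paid at $(s,a)$ by the expected traffic there. It is not unbiased given the past. An episode seen at one state must be at a successor one step later, and its earlier observations have already moved the policy. Waiting for episodes to end would avoid this dependence, but Algorithm 1 needs fresh costs.

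We now describe how Algorithm 2 resolves this conflict. Throughout, $H$ is a positive integer and
$$\eta\le\frac1{32DH^2},\qquad \ell=\ln(1+H),\qquad\lambda=4\ell\eta.\tag{1}$$

**Loop-free reduction.** We run Algorithm 1 on the MDP $\tilde M$ with states $(s,h)$, where $h\le H+1$ is the age of the episode. The initial state is $(s_0,1)$, transitions follow $P$ and increase $h$ by one, and layer $H+1$ is dead. A cost function on $\Gamma$ is extended to $\tilde M$ by ignoring $h$.

A *path* $\gamma=(k;s^1,a^1,\dots,s^h,a^h)$ is a possible beginning of an episode started at step $k$, with $h\le H$ and last step $t(\gamma)=k+h-1\le n$. Write $\gamma'\prec\gamma$ if the path $\gamma'$ is a proper prefix of $\gamma$. Define its last cost, its earlier cost, and its planned traffic by
$$c(\gamma)=c_{t(\gamma)}(s^h,a^h),\qquad X(\gamma)=\sum_{\gamma'\prec\gamma}c(\gamma'),$$
$$p(\gamma)=\rho\prod_{i\le h}\pi_{k+i-1}(a^i|s^i,i)\prod_{i<h}P(s^{i+1}|s^i,a^i).$$
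Let $\mathcal P_t(s,a)$ be the set of paths ending with $(s,a)$ at step $t$. The planned traffic at that pair is
$$\mu_t(s,a)=\sum_{\gamma\in\mathcal P_t(s,a)}p(\gamma)=\rho\sum_hm_t((s,h),a)\le\rho H.$$

**First idea: one report per episode.** Define $\bar p(\gamma)$ like $p(\gamma)$, with each $\pi_j$ replaced by the older policy $\pi_{j-2H}$. For $j\le0$, the symbol $\pi_j$ means whichever of $\pi_1,\pi_2$ has the same parity. Set
$$W(\gamma)=2\ell\,(2+X(\gamma))\frac{p(\gamma)}{\bar p(\gamma)},\qquad r(\gamma)=\frac{c(\gamma)}{W(\gamma)},\qquad\bar r(\gamma)=\sum_{\gamma'\prec\gamma}r(\gamma').$$

An episode is *silent* until it reports or quits. A silent episode that has just completed $\gamma$ reports with probability $r(\gamma)/(1-\bar r(\gamma))$. The report consists of $\gamma$ and the costs along it. All other observations are discarded.

Let $Z(\gamma)$ be the number of reports of $\gamma$, and let
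$$Y_t(s,a)=\sum_{\gamma\in\mathcal P_t(s,a)}W(\gamma)Z(\gamma).$$
Let $\mathcal F_t$ be generated by the report counts before step $t$. Importantly, it does not include the positions of silent episodes.

**Lemma 4.** *Given $\mathcal F_t$, the counts $Z(\gamma)$ with $t(\gamma)=t$ are independent Poisson variables with means*
$$\nu(\gamma)=p(\gamma)r(\gamma)=\frac{\bar p(\gamma)c(\gamma)}{2\ell(2+X(\gamma))}.$$
*In particular, $\mathbb E[Y_t(s,a)|\mathcal F_t]=\mu_t(s,a)c_t(s,a)$.*

**Second idea: forgetting one's own report.** A report changes future policies, and it is correlated with the reporter's position. If the reporter followed these policies, actual and planned traffic could differ. We therefore let it follow a private copy of the algorithm, which receives every report except its own.

This works because $\nu$ involves only old policies, so the reports made during an episode's lifetime are conditionally independent Poisson variables. Such a collection, viewed from one of its points with that point deleted, has its original law.

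We also let the reporter of $\gamma$ quit at once with probability $\lambda W(\gamma)$. Define
$$C=\mathbb E\sum_{t=1}^n\langle\mu_t,c_t\rangle=\mathbb E\sum_\gamma p(\gamma)c(\gamma),\qquad U=\mathbb E\sum_\gamma p(\gamma)c(\gamma)X(\gamma).$$

**Lemma 5.** *The learner's expected total cost is at most $(1+\lambda D)C-\lambda U+\rho D\,\mathbb E[Q]$.*

The quantity $U$ is essentially half the total second moment of the episode costs, and it can be much larger than $D^2K$. The negative term $-\lambda U$ will cancel its contribution to the variance of the reports.

**Third idea: binary surrogate costs.** Importance-weighted estimates are too large for Algorithm 1. We keep them in a balance $B_t(s,a)$ and release them one unit at a time. Let
$$\psi(b)=\begin{cases}e^{-b}&b\le0,\\ 1/(1+b)&b\ge0.\end{cases}$$
Starting from $B_1=0$, define entrywise
$$\theta_t=\psi(\eta B_t),\qquad\tilde c_t=\mathbb I\{\mu_t>\theta_t\},\qquad\hat c_t=\frac{Y_t}{\max\{\mu_t,\theta_t\}},\qquad B_{t+1}=B_t+\hat c_t-\tilde c_t.\tag{2}$$
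Thus a pair looks free while its traffic is below a threshold, and costs one otherwise. Let $\tilde C=\mathbb E\sum_{t\le n}\langle\mu_t,\tilde c_t\rangle$.

**Lemma 6.** *The surrogate costs satisfy the following.*

*(a) $C-\tilde C\le SA\ln(1+n)/\eta+\eta(C+\tilde C)+\lambda(2C+U)$.*

*(b) For every $(s,a)\in\Gamma$ and $h\le H$,*
$$\sum_{t=h}^n\mathbb E[\tilde c_t(s,a)-c_t(s,a)]\le\frac{\ln(1+\rho H)}\eta+H.$$

Part (a) says that the surrogates are not much too low for the learner. Part (b) says that they are not much too high for any comparator.

> **Algorithm 2: Toll Routing with Single Reports**
>
> **Input:** a bound $T$ on the hitting time and a horizon $H$.
>
> **Parameters:** $\eta=\frac1D\sqrt{(\rho T+SA)/K}$, with $\ell$ and $\lambda$ as in (1).
>
> **For** $t=1,\dots,n$:
>
> 1. Obtain $\pi_t$ from Algorithm 1 on $\tilde M$. Compute $\mu_t,\theta_t,\tilde c_t$, and feed $\tilde c_t$ to Algorithm 1.
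> 2. Silent episodes act according to $\pi_t$. An episode that has reported and has not quit uses the policy that lines 1 and 4 would have produced with its own report deleted.
> 3. Each silent episode, with current path $\gamma$, reports with probability $r(\gamma)/(1-\bar r(\gamma))$. If it reports, it quits from the next step on with probability $\lambda W(\gamma)$.
> 4. Compute $Y_t$ from the reports, and update $B_{t+1}$ by (2).
>
> At step $n+1$, all remaining episodes quit.

A private copy recomputes all quantities, including $W$, from the remaining reports. It therefore needs no unobserved costs. At most $\rho H$ private copies are active in expectation, and $\mu_t$ is computed by a forward recursion. The expected time per step is thus polynomial in $S$, $A$, $H$ and $\rho$.

**Theorem 7.** *Suppose that $T\ge T_\star$, $H\ge\lceil2T_{\max}\rceil\lceil\log_2n\rceil$, and $K\ge2^{10}H^4(\rho T+SA)$. Then Algorithm 2 ensures*
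$$R=O\Big(\iota\,D\sqrt{(\rho T+SA)K}\Big),\qquad\text{where }\iota=\ln\big(5SAHn^2(1+\rho)\big).$$

Knowledge of $T_{\max}$ is not needed for large $K$, since one can take the largest $H$ allowed by the last condition. The next theorem shows that both terms of the bound are necessary.

**Theorem 8.** *Let $D\ge1$ and $\tau\ge D+1$, let $J\ge2$ be an integer, and suppose that $K\ge\max\{\rho\tau,J\}$. There is an MDP with $S=2J+2$, $A\le3$, diameter $D+2$, and all hitting times at most $2\tau+1$, on which every bandit learner has*
$$R=\Omega\Big(D\sqrt{(\rho\tau+SA)K}\Big)$$
*for some cost sequence. With full information, the bound $R=\Omega(D\sqrt{\rho\tau K})$ holds.*

As in Chen, Luo and Wei (2021), one of many slow routes is slightly better than the others. In our protocol, noise that is independent across steps would average out within an episode, while a learner could exploit persistent noise. We use persistent noise with opposite signs at two consecutive states. The expected cost of entering a route is then the same whatever the current noise.

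## 5 Conclusion

When episodes overlap, the prices of long episodes and of bandit feedback add instead of multiplying. One report per episode suffices to attain the optimal rate.

Several questions remain open. Theorem 7 bounds the expected regret for large $K$, and its proof relies on Poisson arrivals. We do not know whether it extends to regular arrivals, to small $K$, or to high-probability bounds. Also, since Theorem 8 uses $A=O(1)$, a better dependence on $A$ at fixed $S$ is not ruled out.

## Appendix A. Omitted details for Section 3

### A.1 Proof of Lemma 1

Run the algorithm for one extra step to define $x_{n+1}$, $V_{n+1}$ and $w_{n+2}$. Let
$$\varphi(v)=\frac{1-e^{-\eta v}}{\eta},\qquad\kappa=e^{-2\eta D}.$$
The function $\varphi$ is concave, $\varphi(0)=0$, and $\varphi(v)\le\min\{v,1/\eta\}$. Also, $\varphi'\ge\kappa$ on $[0,D+1]$.

**Step 1: the computed flows dominate the plan.** By induction on $t$, the expected number of episodes at $s$ that have not yet quit is at most $x_t(s)$. Indeed, this bound gives $m_t(s,a)\le x_t(s)\pi_t(a|s)\le u_t(s,a)$, which yields the bound at step $t+1$.

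The expected number that quit at step $t\le n$ is therefore at most $o_t=\sum_s(x_t(s)-u_t(s))_+$. At step $n+1$ no episode starts, so at most $\|x_{n+1}\|-1$ quit. Hence
$$F(\pi_{1:n};c)\le\sum_{t=1}^n\big(\langle u_t,c_t\rangle+Do_t\big)+D(\|x_{n+1}\|-1).\tag{3}$$

**Step 2: the tolls at $s_0$ pay for the learner.** By the definition of the toll, $V_t(s)>0$ implies $u_t(s)\le x_t(s)$, and $V_t(s)<D$ implies $u_t(s)\ge x_t(s)$. Consequently,
$$(x_t(s)-u_t(s))\,\varphi(V_t(s))=(x_t(s)-u_t(s))_+\,\varphi(D).$$
Let $G_t=\langle u_{t-1},P\varphi(V_t)\rangle=\langle x_t,\varphi(V_t)\rangle-\varphi(V_t(s_0))$, which is nonnegative. Since $u_t-w_t=\eta u_t\varphi(V_t)$, we obtain
$$\|u_t\|=\|w_t\|+\eta\big(G_t+\varphi(V_t(s_0))-\varphi(D)o_t\big).$$
The bound on $\varphi'$ and Jensen's inequality give $\varphi(c_t+PV_{t+1})\ge\kappa c_t+P\varphi(V_{t+1})$. Thus
$$\|w_{t+2}\|\le\frac1n+\|u_t\|-\eta\langle u_t,\varphi(c_t+PV_{t+1})\rangle\le\frac1n+\|u_t\|-\eta\kappa\langle u_t,c_t\rangle-\eta G_{t+1}.$$
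Define $\Phi_t=(\|w_t\|+\|w_{t+1}\|)/\eta+G_t$. The last two displays and $\varphi(D)\ge\kappa D$ imply
$$\Phi_{t+1}-\Phi_t\le\varphi(V_t(s_0))+\frac1{\eta n}-\kappa\big(\langle u_t,c_t\rangle+Do_t\big).\tag{4}$$

Initially, $\Phi_1\le3/\eta$. At the end, every state satisfies
$$w_{n+1}(s)/\eta+x_{n+1}(s)\varphi(V_{n+1}(s))\ge x_{n+1}(s)\varphi(D).$$
This is clear if $V_{n+1}(s)=D$. Otherwise $w_{n+1}(s)\ge x_{n+1}(s)e^{-\eta V_{n+1}(s)}$, so the left side is at least $x_{n+1}(s)/\eta$. Summing over $s$ and using $\varphi(V_{n+1}(s_0))\le\varphi(D)$ gives $\Phi_{n+1}\ge\kappa D(\|x_{n+1}\|-1)$.

Summing (4) and using (3), we get $\kappa F(\pi_{1:n};c)\le\sum_{t\le n}V_t(s_0)+4/\eta$. Since $1/\kappa\le1+4\eta D\le3$ and $V_t\le D$, this proves (b), and also
$$F(\pi_{1:n};c)\le\sum_{t=1}^nV_t(s_0)+4\eta D^2n+\frac{12}\eta.\tag{5}$$

**Step 3: the tolls at $s_0$ are nearly a lower bound for every policy.** By (4), $\eta\Phi_t\le n+4\le5n$ for all $t\le n+1$. All weights therefore lie in $[w_{\min},5n]$.

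Let $\delta_t(s,a)=V_t(s)-c_t(s,a)-PV_{t+1}(s,a)$. The update gives $w_{t+2}\ge w_te^{\eta\delta_t}$. Telescoping shows that, for every $h\le n$ and every pair,
$$\sum_{t=h}^n\delta_t\le\frac1\eta\ln\frac{w_{n+1}w_{n+2}}{w_hw_{h+1}}\le\frac2\eta\ln(5|\Gamma|n^2).$$

Consider an episode that starts at step $k$ and follows the constant plan $\pi$. Telescoping $V$ along its trajectory and using $V\le D$, we find that $V_k(s_0)$ is at most the expected sum of $c_t+\delta_t$ over the pairs it plays, plus $D$ times its probability of quitting. Summing over $k$,
$$\sum_{k=1}^nV_k(s_0)\le F(\pi;c)+\sum_{h=1}^n\Big\langle q^h_\pi,\sum_{t=h}^n\delta_t\Big\rangle\le F(\pi;c)+\frac{2T}\eta\ln(5|\Gamma|n^2).$$
Together with (5), this proves (a).

**Step 4: stability.** For $t\ge0$ we have $u_t\ge w_{\min}$, and so $e^{-2\eta D}u_t\le w_{t+2}\le u_t$. Hence $e^{-2\eta D}u_t\le u_{t+2}\le e^{\eta D}u_t$. For $t\ge1$, the same bounds follow for $x_t$, and then for $\max\{u_t(s),x_t(s)\}$. Taking the ratio proves (c). ∎

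### A.2 Proof of Corollary 2

Under the constant plan $\pi^\star$, the expected number of episodes that quit at step $n+1$ is $\sum_{k\le n}\Pr(I>n-k+1)\le T$. Thus $F(\pi^\star;c)\le L^{\pi^\star}(c)+DT$. Apply Lemma 1(a) with $\eta=\frac1D\sqrt{T\ln(5SAn^2)/n}$ and multiply by $\rho$. ∎

### A.3 Proof of Proposition 3

From $s_0$, the learner chooses one of two deterministic chains of $2\tau$ states leading to $g$. Each chain state also has an exit to a state $f$, whose only action costs one and reaches $g$ with probability $1/D$, staying at $f$ otherwise.

Divide time into blocks of $\tau$ steps. During block $i$, every forward action in the second half of chain $j$ costs $\zeta_{j,i}$. These variables are independent Bernoulli with mean $\alpha=D/(2\tau)\le1/2$. All other costs are zero.

An episode started at step $k$ can pay a random cost only at steps after $k+\tau$, whose blocks begin after step $k$. For a committed learner, its trajectory is independent of these costs. Its expected cost is thus at least $\min\{D,\alpha\tau\}=D/2$.

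The policy that follows chain $j$ to the end has $L^j=\sum_in_i\zeta_{j,i}$, with mean $nD/2$. The coefficients satisfy $0\le n_i\le\tau^2$ and $\sum_in_i=n\tau$, and at most $3n/\tau$ of them are nonzero. Hence $\sum_in_i^2\ge n\tau^3/3$.

The difference $\Delta=L^1-L^2$ therefore has variance $\varsigma^2\ge Dn\tau^2/6\ge\tau^4$. Its summands are independent, symmetric, and bounded by $\tau^2$, so $\mathbb E\Delta^4\le3\varsigma^4+\tau^4\varsigma^2\le4\varsigma^4$. Hölder's inequality gives $\mathbb E|\Delta|\ge\varsigma^3/\sqrt{\mathbb E\Delta^4}\ge\varsigma/2$.

Finally, $\mathbb E\min_jL^j=nD/2-\mathbb E|\Delta|/2$. The regret averaged over the costs is thus at least $\rho\varsigma/4\ge\tau\sqrt{\rho DK}/10$. ∎

## Appendix B. Omitted details for Section 4

### B.1 The algorithm is well defined

Fix the cost sequence. The quantities $\pi_t,\mu_t,\theta_t,\tilde c_t$, and $p,W,r$ on paths ending at step $t$, are deterministic functions of the report counts before step $t$. These functions are defined for every array of counts.

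The surrogate costs are always binary, so Lemma 1(c) applies. Using it at most $H$ times for each of at most $H$ factors gives $|\ln(p(\gamma)/\bar p(\gamma))|\le3\eta DH^2\le\ln2$. Therefore,
$$\ell(2+X(\gamma))\le W(\gamma)\le4\ell(2+X(\gamma)).\tag{6}$$
Since $\frac c{2+X}\le\int_X^{X+c}\frac{dx}{1+x}$ for $c\in[0,1]$, we have
$$\bar r(\gamma)+r(\gamma)\le\frac1\ell\int_0^H\frac{dx}{1+x}=1,$$
and likewise $\bar r(\gamma)<1$. Also, $\ell^2\le H$ gives $\lambda W(\gamma)\le16\ell^2\eta(H+1)\le32\eta H^2\le1$. Both probabilities in line 3 are thus valid.

For later use, (1) and $\ln 2\le\ell\le H$ give
$$\eta\le\lambda,\qquad\lambda DH\le1/8.\tag{7}$$

### B.2 Proof of Lemma 4

In this proof and the next, we also consider *quitting paths*. Their last action is the plan's instruction to quit, possibly at age $H+1$ or step $n+1$. For these paths, the last policy factor in $p(\gamma)$ is the probability of that instruction. They generate no reports, and their values $p(\gamma)$ sum to $\rho Q$.

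Let $N(\gamma)$ count the episodes that follow $\gamma$ and are silent at the beginning of step $t(\gamma)$. We claim that, given $\mathcal F_t$, the counts $N(\gamma)$ with $t(\gamma)=t$ are independent Poisson variables with means
$$p(\gamma)(1-\bar r(\gamma)).\tag{8}$$

We use Poisson splitting: if a Poisson number of items are independently assigned to classes, the class sizes are independent Poisson variables. This proves the claim for $t=1$.

Suppose that the claim holds at step $t$. The reporting probabilities are $\mathcal F_t$-measurable. Hence, given $\mathcal F_t$, the numbers of reporters and non-reporters on the ordinary paths are all independent Poisson variables. Their respective means are
$$p(\gamma)r(\gamma)\qquad\text{and}\qquad p(\gamma)(1-\bar r(\gamma)-r(\gamma)).$$
This is the statement of the lemma at step $t$.

By this independence, conditioning further on the new reports does not change the law of the non-reporters. They move independently according to $P$ and then act according to $\pi_{t+1}$, which is $\mathcal F_{t+1}$-measurable. An extension $\gamma^+$ of $\gamma$ is chosen with probability $p(\gamma^+)/p(\gamma)$, and $\bar r(\gamma^+)=\bar r(\gamma)+r(\gamma)$. The new arrivals are Poisson and independent of the past. Splitting once more gives (8) at step $t+1$.

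The formula for the mean of $Y_t$ follows from $\nu(\gamma)W(\gamma)=p(\gamma)c(\gamma)$. ∎

### B.3 Proof of Lemma 5

Fix an ordinary or quitting path $\gamma$, and let $t=t(\gamma)$. We show that the expected number of episodes that follow $\gamma$ without having quit earlier is exactly
$$(1-\lambda X(\gamma))\,\mathbb E[p(\gamma)].\tag{9}$$

By (8), the silent episodes contribute $\mathbb E[p(\gamma)(1-\bar r(\gamma))]$.

Next, consider those that reported at a given prefix $\gamma'\prec\gamma$, at step $t'=t(\gamma')$. Regard $\chi(Z)=p(\gamma)/p(\gamma')$ as a function of the array $Z$ of report counts before step $t$. Let $\mathbf 1_{\gamma'}$ be the array consisting of a single report of $\gamma'$.

Nothing that an episode does after reporting affects $Z$. Given $Z$, each reporter of $\gamma'$ therefore continues along $\gamma$ with probability $(1-\lambda W(\gamma'))\,\chi(Z-\mathbf 1_{\gamma'})$. These episodes contribute
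$$\mathbb E\big[(1-\lambda W(\gamma'))\,Z(\gamma')\,\chi(Z-\mathbf 1_{\gamma'})\big].\tag{10}$$

The means $\nu$ at any step $j$ depend only on policies with index at most $\max\{j-2H,2\}$. Since $t\le t'+H$, the means at steps $t',\dots,t-1$ are all $\mathcal F_{t'}$-measurable. Applying Lemma 4 successively shows that, given $\mathcal F_{t'}$, the counts at all these steps are jointly independent Poisson variables.

If $N$ is Poisson with mean $\nu$, shifting the index of summation gives $\mathbb E[Nf(N-1)]=\nu\,\mathbb E[f(N)]$ for every bounded $f$. Apply this to $Z(\gamma')$, conditionally on $\mathcal F_{t'}$ and the other counts. Since $W(\gamma')$ is $\mathcal F_{t'}$-measurable, (10) equals
$$\mathbb E\big[(1-\lambda W(\gamma'))\,p(\gamma')r(\gamma')\,\chi(Z)\big]=\mathbb E\big[p(\gamma)\,(r(\gamma')-\lambda c(\gamma'))\big].$$
Summing over $\gamma'\prec\gamma$ and adding the silent episodes proves (9).

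Multiply (9) by $c(\gamma)$ and sum over ordinary paths. This shows that the expected cost paid before quitting is $C-\lambda U$. Summing (9) over quitting paths shows that at most $\rho\,\mathbb E[Q]$ episodes are told to quit by a plan, in expectation. The expected number that quit upon reporting is at most $\mathbb E\sum_\gamma\nu(\gamma)\lambda W(\gamma)=\lambda C$. Each quit costs at most $D$ in expectation, which proves the lemma. ∎

### B.4 Proof of Lemma 6

Fix a pair $(s,a)$ and omit it from the notation. Write $\mathbb E_t$ and $\mathrm{Var}_t$ for moments given $\mathcal F_t$, and let $d_t=\hat c_t-\tilde c_t\ge-1$. Lemma 4 gives
$$\mathbb E_t\hat c_t=c_t\min\{1,\mu_t/\theta_t\}\le c_t.\tag{11}$$

**Part (b).** The balance can decrease only if $\theta_t<\mu_t\le\rho H$. In that case $\eta B_t>-\ln(1+\rho H)$, and the decrease is at most one. Thus $B_t\ge-\ln(1+\rho H)/\eta-1$ for all $t$. By (11),
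$$\sum_{t=1}^n\mathbb E[\tilde c_t-c_t]\le-\mathbb E B_{n+1}\le\frac{\ln(1+\rho H)}\eta+1.$$
Removing the first $h-1$ terms increases the sum by at most $H-1$.

**Part (a).** First, we have
$$\mu_t(c_t-\tilde c_t)\le\theta_t\,\mathbb E_td_t.\tag{12}$$
If $\mu_t\le\theta_t$, both sides equal $\mu_tc_t$. Otherwise the inequality reads $\mu_t(c_t-1)\le\theta_t(c_t-1)$, which holds because $c_t\le1$.

Let $\Psi(b)=\int_0^b\psi$, a concave increasing function. The function $|\psi'|=\min\{\psi,\psi^2\}$ is decreasing, and its logarithm is $2$-Lipschitz. Hence $|\psi'(b')|\le e^{2\eta}|\psi'(b)|\le2|\psi'(b)|$ whenever $b'\ge b-\eta$. Taylor's theorem gives
$$\theta_td_t\le\frac{\Psi(\eta B_{t+1})-\Psi(\eta B_t)}\eta+\eta\min\{\theta_t,\theta_t^2\}\,d_t^2.\tag{13}$$
The first term telescopes. By Jensen's inequality and $\mathbb EB_{n+1}\le n$, we have $\mathbb E\Psi(\eta B_{n+1})\le\ln(1+n)$.

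For the second term, $|\mathbb E_td_t|\le1$ implies $(\mathbb E_td_t)^2\le\mathbb E_t\hat c_t+\tilde c_t$. Therefore,
$$\min\{\theta_t,\theta_t^2\}\,\mathbb E_td_t^2\le\theta_t^2\,\mathrm{Var}_t\hat c_t+\theta_t(\mathbb E_t\hat c_t+\tilde c_t)\le\mathrm{Var}_tY_t+\mu_t(c_t+\tilde c_t).$$
Finally, Lemma 4 and (6) give
$$\eta\,\mathrm{Var}_tY_t=\eta\sum_{\gamma\in\mathcal P_t(s,a)}p(\gamma)c(\gamma)W(\gamma)\le\lambda\sum_{\gamma\in\mathcal P_t(s,a)}p(\gamma)c(\gamma)(2+X(\gamma)).$$
Combine these bounds with (12) and (13), take expectations, and sum over $t$ and $(s,a)$. ∎

### B.5 Proof of Theorem 7

The condition on $K$ ensures (1). Write $\Lambda=SA\ln(1+n)/\eta$.

**From true costs to surrogate costs.** We have $U\le HC$, and $\eta+2\lambda+\lambda H\le1/2$ by (7). Lemma 6(a) then gives the crude bound $C\le3\tilde C+2\Lambda$.

Now substitute Lemma 6(a) into Lemma 5. The terms $\lambda U$ cancel, and $\tilde C+\rho D\,\mathbb E[Q]=\rho\,\mathbb EF(\pi_{1:n};\tilde c)$. The learner's expected cost is therefore at most
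$$\begin{aligned}
&\rho\,\mathbb EF(\pi_{1:n};\tilde c)+\Lambda+\eta\tilde C+(\eta+2\lambda+\lambda D)C\\
&\quad\le\rho\,\mathbb EF(\pi_{1:n};\tilde c)+\Lambda+\lambda D(\tilde C+4C)\\
&\quad\le\rho\,\mathbb EF(\pi_{1:n};\tilde c)+2\Lambda+13\lambda D\tilde C\\
&\quad\le\rho\,\mathbb EF(\pi_{1:n};\tilde c)+2\Lambda+39\lambda D^2K+20\rho/\eta.
\end{aligned}\tag{14}$$
These steps use (7), the crude bound, and $\tilde C\le3DK+12\rho/\eta$ from Lemma 1(b).

**Regret on the surrogate costs.** Let $\tilde\pi$ play $\pi^\star(s)$ at every state $(s,h)$ with $h\le H$. Lemma 1 is a deterministic statement, so it applies to the realized sequence $\tilde c$:
$$F(\pi_{1:n};\tilde c)\le F(\tilde\pi;\tilde c)+\frac{2T\iota+12}\eta+4\eta D^2n.\tag{15}$$

**Back to true costs.** By Lemma 6(b),
$$\mathbb EF(\tilde\pi;\tilde c)-F(\tilde\pi;c)=\sum_{h\le H}\Big\langle q^h_{\pi^\star},\sum_{t=h}^n\mathbb E[\tilde c_t-c_t]\Big\rangle\le T\Big(\frac\iota\eta+H\Big).\tag{16}$$

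By Markov's inequality, from any state $\pi^\star$ reaches $g$ within $\lceil2T_{\max}\rceil$ steps with probability at least $1/2$. Hence $\Pr(I>H)\le1/n$. Under the constant plan $\tilde\pi$, the expected number of episodes that quit is thus at most one at age $H+1$, and at most $T$ at step $n+1$. This gives
$$F(\tilde\pi;c)\le L^{\pi^\star}(c)+D(T+1).\tag{17}$$

Combine (14)–(17), and use $\max\{H,D\}\le1/\eta$, $T\ge1$ and $\ell\le\iota$. We obtain
$$R=O\Big(\frac{(\rho T+SA)\,\iota}{\eta}+\eta\,\iota\,D^2K\Big).$$
The choice of $\eta$ completes the proof. ∎

### B.6 Proof of Theorem 8

**The instance.** Let $\beta=1/\tau$ and $b=(1-\beta)/(2-\beta)\le1/2$. The states are $s_0$, $f$, and $y_j,z_j$ for $j\le J$.

- At $s_0$, action $j$ leads to $y_j$. We say that the episode enters route $j$.
- At $y_j$, the action *go* moves to $z_j$ with probability $\beta$ and otherwise stays. At $z_j$, it moves to $g$ with probability $\beta$ and otherwise stays.
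- Both $y_j$ and $z_j$ also have an action *exit*, which leads to $f$.
- The only action at $f$ costs one. It reaches $g$ with probability $1/D$ and otherwise stays.

There are $5J+1$ pairs, and the diameter and hitting times are as stated.

Choose $j^\star$ uniformly at random. For some $\epsilon\le1/2$ fixed below, let $\xi_{j^\star}=-\epsilon$ and $\xi_j=0$ for $j\ne j^\star$. Each route has an independent sign process $\sigma^j_t\in\{-1,1\}$. It starts from the distribution with mean $\xi_j$. At each step, it is redrawn from that distribution with probability $\beta$ and otherwise kept. Set
$$c_t(y_j,\text{go})=\frac{\beta D}4(1-b\sigma^j_t),\qquad c_t(z_j,\text{go})=\frac{\beta D}4(1+\sigma^j_t).$$
All remaining costs are zero.

**The cost of a route.** Define $v_t(g)=0$, $v_t(f)=D$, and
$$v_t(y_j)=\frac D4\big(2+(1-b)\xi_j\big),\qquad v_t(z_j)=\frac D4\Big(1+\xi_j+\frac{\sigma^j_t-\xi_j}{2-\beta}\Big).$$
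Condition on $j^\star$ and all signs through step $t$. Then $\mathbb E[\sigma^j_{t+1}-\xi_j]=(1-\beta)(\sigma^j_t-\xi_j)$, and direct substitution gives
$$v_t(z_j)=c_t(z_j,\text{go})+(1-\beta)\,\mathbb E\,v_{t+1}(z_j),$$
$$v_t(y_j)=c_t(y_j,\text{go})+(1-\beta)\,v_{t+1}(y_j)+\beta\,\mathbb E\,v_{t+1}(z_j).$$
Both values are at most $D$, which is the value of exiting.

Under any learner, an episode's accumulated cost plus $v_t$ of its current state is therefore a submartingale once it has entered a route. The episode ends almost surely and $v$ is bounded. So entering route $j$ costs at least $v_t(y_j)$ in expectation, with equality for the policy that always plays *go*.

This value does not depend on the signs, and route $j^\star$ is better than the others by at least $D\epsilon/8$. Let $K_j$ be the number of episodes that enter route $j$, and let $\mathbb E_j$ denote expectation given $j^\star=j$. The regret averaged over the costs is at least
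$$\frac{D\epsilon}8\Big(K-\frac1J\sum_j\mathbb E_jK_j\Big).\tag{18}$$

**Information about the good route.** In the bandit setting, reveal $\sigma^j_t$ whenever some episode is in route $j$ at step $t$. This can only help the learner. With full information, reveal all current signs. Let $\mathbb P_j$ be the law of the history through step $n$ when $j^\star=j$. Let $\mathbb P_0$ be its law when all the means are zero.

Under the chain rule, only observations of $\sigma^j$ contribute to $\mathrm{KL}_j=\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$. Consider one made $d$ steps after the previous one. Given the history, it is a fresh draw with probability $\omega=1-(1-\beta)^d$, and otherwise it repeats the previous value. For the first observation take $\omega=1$ and an arbitrary previous value.

The probability of a change is $\omega/2$ under $\mathbb P_0$, and $\omega(1\pm\epsilon)/2\in[\omega/4,3/4]$ under $\mathbb P_j$. Bounding the KL divergence by the $\chi^2$ divergence, the observation contributes at most $4\omega\epsilon^2$. We bound the sum of the values $\omega$ in two ways.

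- For either type of feedback, $\omega\le\beta d$ after the first observation. Since $n\ge\tau$, the sum is at most $1+\beta n\le2K/(\rho\tau)$.
- With bandit feedback, $\omega=\beta$ except when route $j$ has just become occupied, which happens at most $K_j$ times. Each episode spends at most $2\tau$ steps in the route in expectation. The expected sum is thus at most $3\,\mathbb E_0K_j$.

Let $N=\max\{\rho\tau,J\}$ for bandit feedback and $N=\rho\tau$ for full information. Since $\sum_j\mathbb E_0K_j=K$, in both cases
$$\frac1J\sum_j\mathrm{KL}_j\le\frac{12\epsilon^2K}{N}.$$

**Conclusion.** The count $K_j$ is at most the total number of episodes, whose second moment is $K^2+K\le2K^2$. The Cauchy–Schwarz inequality and the standard bound $\int(\sqrt{d\mathbb P_j}-\sqrt{d\mathbb P_0})^2\le\mathrm{KL}_j$ give
$$\mathbb E_jK_j-\mathbb E_0K_j\le\sqrt{2(\mathbb E_jK_j^2+\mathbb E_0K_j^2)\,\mathrm{KL}_j}\le K\sqrt{8\,\mathrm{KL}_j}.$$
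Choose $\epsilon=\frac1{40}\sqrt{N/K}$. Averaging over $j$ and using Jensen's inequality,
$$\frac1J\sum_j\mathbb E_jK_j\le\frac KJ+K\sqrt{\frac{96}{1600}}\le\frac{3K}4.$$
By (18), the average regret is at least $D\sqrt{NK}/1280$, so some fixed cost sequence forces this regret. Since $SA=5J+1$, both claims follow. ∎
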